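# Quantum advantage for learning wide periodic networks over Fourier-concentrated distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis, Gilboa and McClean gave a quantum statistical query (QSQ) algorithm for one periodic neuron over product distributions with nearly uniform marginals. They asked whether Fourier concentration of the distribution is enough. We show that it is enough when a scale-invariant uncertainty product of the distribution is polynomially bounded, and that this proviso cannot be removed. Our algorithm needs no flatness, independence or knowledge of the density. It learns sums of $m$ neurons with separated weights in $\mathbb R^d$ and arbitrary unknown periodic activations of bounded variation. It makes $\tilde O(md)$ queries, which is optimal up to logarithms, plus a number independent of $d$. We also prove exponential lower bounds for general classical statistical queries in the same regime.

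## I. Introduction

How much quantum data helps a learner depends on the input distribution. Over the uniform distribution, quantum examples allow Fourier sampling [2], and many of the resulting speedups survive when the learner sees only noisy expectation values, as in the QSQ model [3]. Over arbitrary distributions, quantum examples save only a constant factor in sample complexity [4].

Lewis, Gilboa and McClean [1] studied the intermediate case through periodic neurons $x\mapsto g(w\cdot x)$. Shamir had shown that gradient methods fail on these functions when the square root of the input density is concentrated in Fourier space [5]. The main theorem of [1] is a QSQ algorithm for one neuron, where $g$ is a cosine polynomial of constant degree $D$ and $w$ has positive coordinates bounded away from zero. The distribution must be a product whose unnormalized marginals stay within $1/10$ of $1$ on a truncation box. For a Gaussian, that box is a fraction of a standard deviation wide.

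Ref. [1] leaves open the extension to other distributions, to other activations, and to stronger classical learners. Together these give the question addressed here:

> *Does the Fourier concentration that makes periodic neurons classically hard also make them quantumly easy?*

We prove that it does, subject to one further condition that we show to be necessary in the worst case. The result extends to networks of polynomial width.

| | Ref. [1] | This work |
|---|---|---|
| Distribution | flat product | unknown, Fourier-concentrated, polynomial uncertainty product |
| Activation | cosine polynomial | any periodic function of bounded variation |
| Width | one neuron | $m$ separated neurons |
| QSQs for the class of [1] | $O(d\log^5(\cdot))$, then gradient descent | $O(d\log(\cdot))$ in total |
| Classical hardness | gradient methods; correlational queries for Gaussians | general statistical queries; all efficient learners for Gaussians, under a lattice assumption |

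Earlier positive results use a specific distribution. They include learning with errors from uniform quantum examples [6], the Gaussian Goldreich–Levin algorithm of [7], and a quartic speedup for Gaussian halfspaces [8]. On the classical side, statistical query (SQ) lower bounds are known for particular periodic targets under log-concave [9] and Gaussian [10] inputs, and stochastic gradient descent is analyzed in [11]. Song, Zadik and Bruna [12] derived hardness of the noisy cosine neuron from continuous LWE [13].

## II. Results

### A. Problem definition

The target is a function $f:\mathbb R^d\to[-1,1]$ of the form

$$f(x)=\sum_{i=1}^m g_i(w_i\cdot x),\qquad \Delta\le |w_i|\le R_w,\qquad \operatorname{dist}(w_i,\mathbb Rw_j)\ge\Delta\quad(i\ne j).\tag{1}$$

Each $g_i$ is an unknown real function of period $1$ with total variation at most $V\ge1$ on $\mathbb R/\mathbb Z$. Jumps are allowed. The class of [1] is contained in the case $m=1$, $V=4D$, $\Delta=R_w$.

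Inputs have density $p=\varphi^2$ with $\varphi\geq0$. The goal is a hypothesis $h$ with $\mathcal L(h)=\mathbb E_p(h-f)^2\le\varepsilon$. The quantum learner has QSQ access to a discretization of $\int\varphi(x)|x\rangle|f(x)\rangle\,dx$, defined in Appendix B. Write

$$\operatorname{tail}(r)=\Big(\int_{|\xi|\ge r}|\hat\varphi(\xi)|^2d\xi\Big)^{1/2}.$$

Fourier concentration in the sense of [1, 5] is an upper bound on this function. Choose $r_0$ and $R$ such that

$$\operatorname{tail}(r_0)\le\tfrac12,\qquad \Pr_p[\,|x|>R\,]\le\varepsilon/16.\tag{2}$$

We call $K=r_0R$ the *uncertainty product*, and enlarge $R$ if needed so that $K\ge1$. Rescaling the inputs leaves $K$ unchanged.

### B. Classical hardness

**Theorem 1 (Informal version of Theorem C.1).** *Fix any periodic activation of positive variance, and let $w$ be uniform on the sphere of radius $R_w$. An SQ algorithm that learns $g(w\cdot x)$ with tolerance $\tau$ needs $\Omega\big(\tau^2/(\operatorname{tail}(R_w/2)^2+2^{-\Omega(d)})\big)$ queries, even with exact labels.*

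The next statement is a rounded-label form of the result of [12]. We include it because its parameters lie within the range of our algorithm, whereas [1] notes a mismatch of regimes.

**Theorem 2 (All efficient learners).** *Let $p=N(0,I_d)$, $|w|=\sqrt d$ and $f(x)=\cos(2\pi w\cdot x)$. Suppose a polynomial-time classical or quantum algorithm reaches loss $1/4$ with probability $2/3$ from classical examples whose labels are rounded to $\operatorname{poly}(d)$ levels. Then GapSVP and SIVP have polynomial-time quantum algorithms for some polynomial approximation factor.*

### C. Quantum algorithm

Our main result is the following.

**Theorem 3 (Informal version of Theorem D.1).** *There is $P=\operatorname{poly}(m,V,1/\varepsilon)$ such that, over every unknown distribution with*

$$\operatorname{tail}(\Delta/10)\le \frac1{PK\sqrt d},$$

*every network (1) can be learned efficiently to loss $\varepsilon$ with*

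$$O\big(md\log(dPR_w/r_0)+P\big)$$

*QSQs of tolerance $1/\operatorname{poly}(d,K,P)$.*

For one neuron, Theorems 1 and 3 involve the same tail function at radii that differ by a factor of five. For log-concave inputs and Lipschitz activations, the lower bound on $|w|$ can be dropped as well.

**Theorem 4 (Informal version of Theorem E.2).** *Over every unknown isotropic log-concave distribution, every $L$-Lipschitz periodic neuron with $|w|\le R_w$ can be learned with $\operatorname{poly}(d,L,1/\varepsilon,\log R_w)$ QSQs of inverse-polynomial tolerance.*

**Corollary 1 (Informal).** *Let $|w|=R_w\le 2^{\operatorname{poly}(d)}$. In each case below, periodic neurons of bounded variation are learnable from QSQs in polynomial time, while SQ algorithms need $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$:*

- *the untruncated standard Gaussian, with $R_w\ge\sqrt d$;*
- *every isotropic log-concave distribution, with $R_w\ge\operatorname{poly}(d,V,1/\varepsilon)$;*
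- *products of any fixed stable or generalized logistic density, with $R_w\ge\operatorname{poly}(d,V,1/\varepsilon)$.*

The last case was conjectured in [1]. Finally, we delimit what can be improved in Theorem 3.

**Theorem 5 (Informal version of Theorem F.1).** *The term $md$ is optimal up to logarithmic factors. If $K$ is superpolynomial, one neuron can require exponentially many QSQs, however small $\operatorname{tail}(\Delta/10)$ is. The same holds with polynomial $K$ if the condition on $\operatorname{tail}(\Delta/10)$ is dropped.*

## III. Discussion

Two features of the distribution govern our algorithm. The Fourier tail decides whether the harmonics of the target can be told apart. The uncertainty product decides how precise the queries must be to locate them well enough for prediction. Flatness plays no part.

As in [1], the advantage comes from access to quantum data, and we do not address how that data is prepared. Our polynomial exponents are not optimized, and those in the tolerance and the minimum scale may exceed the ones in [1]. The algorithm tolerates arbitrary label errors of inverse-polynomial size. It remains open whether it can tolerate constant error, and whether neurons need to be separated under log-concave inputs.

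## IV. Methods

### A. Classical hardness

For random $w$, the phases $w\cdot x$ and $w\cdot x'$ modulo $1$ are almost independent unless $x$ and $x'$ are nearly collinear. An uncertainty inequality of Donoho–Stark type [14] shows that Fourier concentration makes near-collinearity rare. The step from pairwise independence to SQ hardness follows [15]; see also [16]. Theorem 2 combines [12, 13] with the rounding argument of [17].

### B. Quantum algorithm

**1. Learning the linear functions.** A rank-one observable on the label register turns the example state into the wave function $f\varphi$. Up to a small error, the power spectrum of $f\varphi$ consists of disjoint translates of one unknown profile, centered at the harmonics $kw_i$. Since $\varphi$ is real, this profile is symmetric. The phase of the characteristic function of one translate therefore gives its center exactly, whatever the profile is. This symmetry replaces flatness.

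We isolate a translate by hashing, locate it roughly by coordinatewise medians, and refine the location from phases. Estimating Fourier mass by QSQs comes from [3]. Hashing followed by phase measurements is familiar from sparse Fourier transforms [18]. Our hash is a parity version of that in [19], and the refinement follows Kitaev's multiscale method [20].

Ref. [1] analyzes the answer to a query as a noisy Fourier sample. Since a QSQ returns only a mean, we do not use that step, or any lemma of [1].

**2. Learning the periodic activation functions.** One harmonic of a neuron determines a short list containing all its important harmonics. What remains is linear regression on sines and cosines.

## Appendix A: Preliminaries

Write $\mathrm e(t)=e^{2\pi it}$ and $\hat u(\xi)=(\mathcal Fu)(\xi)=\int u(x)\,\mathrm e(-\xi\cdot x)\,dx$. For functions, $\|\cdot\|$ is the $L^2(\mathbb R^d)$ norm. $B(c,r)$ is an open Euclidean ball. Real arithmetic is counted at unit cost.

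A QSQ to a state $|\psi\rangle$ specifies a Hermitian $O$ with $\|O\|\le1$ and returns any number within $\tau$ of $\langle\psi|O|\psi\rangle$. An SQ specifies a function $q$ with $|q|\le1$ and returns any number within $\tau$ of $\mathbb E\,q(x,f(x))$. Clipping a hypothesis to $[-1,1]$ never increases its loss, so in lower bounds we assume $|h|\le1$.

We use three published facts.

**(F1)** An isotropic log-concave density on $\mathbb R^n$ satisfies $p(z)\ge2^{-n}p(0)$ for $|z|\le1/9$, and $\sup p\le2^{8n}n^{n/2}$ [21, Theorem 5.14]. It also satisfies $\sup p\le e^np(0)$ [22]. Its orthogonal projections are isotropic and log-concave.

**(F2)** If $T$ is a real log-concave variable of variance $1$, then $\operatorname{Var}F(T)\le12\,\mathbb EF'(T)^2$ for smooth $F$ [23].

**(F3)** Let $w$ be uniform on the sphere of radius $\sqrt d$, and let $1/\operatorname{poly}(d)\le\varsigma\le1/3$. Consider samples $(x,\ w\cdot x+N(0,\varsigma^2)\bmod1)$ with $x\sim N(0,I_d)$. Distinguishing them efficiently from samples $(x,\text{uniform})$, with constant advantage, gives efficient quantum algorithms for GapSVP and SIVP within a factor $\tilde O(d/\varsigma)$. This is the main theorem of [13] with frequency parameter $\sqrt{2\pi d}\ge2\sqrt d$.

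## Appendix B: Detailed problem statement

Tile a box by cubes $I_z$ of side $a$, indexed by $z\in\{0,\dots,q-1\}^d$ with $q$ a power of two. Fix a known set $\mathcal Y\subset[-1,1]$ of $M$ labels. An *example state* is a unit vector

$$|\psi\rangle=\sum_z\psi_z|z\rangle|y_z\rangle,\qquad\psi_z\ge0,\quad y_z\in\mathcal Y.$$

Define the isometry $J|z\rangle=a^{-d/2}1_{I_z}$ into $L^2(\mathbb R^d)$. Let $\tilde\varphi=J\sum_z\psi_z|z\rangle$, and let $\tilde f$ equal $y_z$ on $I_z$ and take any values in $[-1,1]$ outside the box. The state is *$\zeta$-accurate* if

$$\|\tilde\varphi-\varphi\|\le\zeta,\qquad\|\tilde f\tilde\varphi-f\varphi\|\le\zeta.$$

Our algorithms accept any accurate state, so the source of these errors is irrelevant. In the *standard state*, $\psi_z^2\propto p(I_z)$, and $y_z$ is the value of $f$ at the center of $I_z$, rounded to the nearest of $M$ equally spaced values from $-1$ to $1$.

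The *frequencies* of (1) are $0$ and the vectors $kw_i$ for nonzero integers $k$. By (1), any two are at least $\Delta$ apart. Let $a_{kw_i}$ be the $k$th Fourier coefficient of $g_i$, and let $a_0$ be the sum of the means of the $g_i$. Bounded variation gives

$$|a_{kw_i}|\le V/(2\pi|k|).\tag{3}$$

Put $r=\Delta/10$ and $B_\nu=B(\nu,r)$. Define $\varphi_0$ by $\hat\varphi_0=\hat\varphi\,1_{B_0}$. Then $\varphi_0$ is real and $\|\varphi-\varphi_0\|=\operatorname{tail}(r)$. Let $\mu_0$ and $\mu$ be the measures with densities $|\hat\varphi_0|^2$ and $|\widehat{f\varphi_0}|^2$.

**Lemma B.1 (Spectrum).** *Under the measure $\varphi_0^2\,dx$, each $w_i\cdot x\bmod1$ is uniform. The series $f\varphi_0=\sum_\nu a_\nu\,\mathrm e(\nu\cdot x)\varphi_0$ converges in $L^2$ and has orthogonal terms. Moreover,*

$$\mu=\sum_\nu|a_\nu|^2\mu_0(\cdot-\nu),\qquad\sum_\nu|a_\nu|^2\le1.$$

*Proof.* The transform of $\varphi_0^2$ is $\hat\varphi_0*\hat\varphi_0$. It vanishes outside $B(0,2r)$, hence at every $kw_i$ with $k\ne0$. This proves uniformity.

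It follows that $u\mapsto u(w_i\cdot x)\varphi_0(x)$ is bounded from $L^2(\mathbb R/\mathbb Z)$ to $L^2(\mathbb R^d)$, so it can be applied termwise to the Fourier series of $g_i$. The transforms of the terms are supported in the disjoint balls $B_\nu$. This gives orthogonality and the formula for $\mu$. Finally, $\sum|a_\nu|^2\|\varphi_0\|^2=\|f\varphi_0\|^2\le\|\varphi_0\|^2$. ∎

**Lemma B.2 (Discretization).** *Suppose $\operatorname{tail}(r)\le\eta\le1/4$, the box has probability at least $1-\eta^2$, $M\ge2/\eta$, and $a\le\eta^2/(2m^2V^2R_w\sqrt d)$. Then the standard state is $10\eta$-accurate.*

*Proof.* Extend the grid and the labeling rule to all of $\mathbb R^d$. Let $\Pi$ denote averaging over each cube, and put $\varphi'=\sqrt{\Pi p}$. Since $\varphi'\ge\Pi\varphi\ge0$,

$$\|\varphi-\varphi'\|^2=2-2\langle\Pi\varphi,\varphi'\rangle\le2-2\|\Pi\varphi\|^2=2\|\varphi-\Pi\varphi\|^2.$$

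The Poincaré inequality on a cube gives $\|\varphi_0-\Pi\varphi_0\|\le(a/\pi)\|\nabla\varphi_0\|\le2ar$. Hence $\|\varphi-\varphi'\|\le\sqrt2(\eta+2ar)\le2\eta$. Restricting to the box and renormalizing adds at most $\sqrt2\eta$, so $\|\tilde\varphi-\varphi\|\le4\eta$.

Moving $x$ to the center of its cube changes $w_i\cdot x$ by at most $s=a\sqrt dR_w$. The oscillation of $g_i$ on $[t-s,t+s]$ is at most $V$, and its integral over a period is at most $2sV$. By the uniformity in Lemma B.1,

$$\|(\tilde f-f)\varphi_0\|\le2/M+mV\sqrt{2s}\le2\eta.$$

Thus $\|(\tilde f-f)\varphi\|\le4\eta$ and $\|\tilde f\tilde\varphi-f\varphi\|\le8\eta$. ∎

## Appendix C: Classical hardness

### 1. General SQ lower bound

Let $t=3d/(4\pi eR_w)$. Let $\varrho$ be the supremum, over lines through the origin, of the probability that $x\sim p$ lies within distance $t$ of the line.

**Theorem C.1.** *There are constants $c,C>0$ such that the following holds for large $d$. Let $g:\mathbb R/\mathbb Z\to[-1,1]$ be measurable with variance $v_g>0$, and let $w$ be uniform on the sphere of radius $R_w$. An algorithm making $Q$ SQs of tolerance $\tau$ reaches loss $v_g/2$ with probability at most*

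$$(8\varrho+2^{-cd})\,(Q/\tau^2+64/v_g^2).$$

*For every density, $\varrho\le2\operatorname{tail}(R_w/2)^2+2^{-cd}$. Also, $\varrho\le2^{-cd}$ if $p$ is a product of densities bounded by $b$ and $R_w\ge Cb\sqrt d$, or if $p$ is isotropic log-concave and $R_w\ge Cd$.*

*Proof.* Call a pair $(x,x')$ good if each point is at distance at least $t$ from the line spanned by the other. An independent pair is good with probability at least $1-2\varrho$. For a good pair, $|kx+k'x'|\ge t\max(|k|,|k'|)$ for all integers $k,k'$.

With $n=d/2-1$, the characteristic function of the sphere is

$$\mathbb E_w\,\mathrm e(w\cdot y)=\Gamma(n+1)(\pi R_w|y|)^{-n}J_n(2\pi R_w|y|).$$

The Bessel function satisfies $|J_n|\le1$, and $\Gamma(n+1)\le3\sqrt d\,(n/e)^n$. So for $|y|\ge jt$ the modulus is at most $3\sqrt d\,(2/(3j))^n$. There are $8j$ pairs $(k,k')$ with $\max(|k|,|k'|)=j$. Summing these Fourier coefficients shows that, for a good pair, $(w\cdot x,w\cdot x')\bmod1$ has density uniformly within $2^{-\Omega(d)}$ of $1$.

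For a query $q$, put $\bar q(x)=\int_0^1q(x,g(s))\,ds$ and $q_w(x)=q(x,g(w\cdot x))-\bar q(x)$. Then $|q_w|\le2$, and

$$\mathbb E_w(\mathbb E_xq_w(x))^2=\mathbb E_{x,x'}\mathbb E_w[q_w(x)q_w(x')]\le8\varrho+2^{-cd}=:\lambda.$$

Fix the learner's coins, and answer each query by $\mathbb E\bar q$ whenever this is valid. These answers determine $Q$ queries and a hypothesis $h$ that do not depend on $w$. By Markov's inequality, they are all valid except with probability $Q\lambda/\tau^2$. For $q=(h(x)-y)^2/4$ we have $\mathbb E\bar q\ge v_g/4$. So $\mathcal L(h)\le v_g/2$ has probability at most $64\lambda/v_g^2$.

It remains to bound $\varrho$. A ball of radius $s$ in $\mathbb R^{d-1}$ has volume $\omega_s\le(2\pi es^2/(d-1))^{(d-1)/2}$. Let $\varphi_1$ be the part of $\varphi$ with frequencies in $B(0,R_w/2)$. Its restriction $u$ to almost every hyperplane perpendicular to a given line is band-limited to radius $R_w/2$. Cauchy–Schwarz gives $\sup|u|^2\le\omega_{R_w/2}\int|u|^2$. Integrating over the tube $\mathcal T$ of radius $t$ around the line,

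$$\|\varphi_11_{\mathcal T}\|^2\le\omega_t\,\omega_{R_w/2}\le\Big(\frac{3d}{4(d-1)}\Big)^{d-1}.$$

Since $p(\mathcal T)\le2\|\varphi-\varphi_1\|^2+2\|\varphi_11_{\mathcal T}\|^2$, the first bound follows.

For a product density, condition on the coordinate in which the line's unit direction is largest in modulus. Each section of $\mathcal T$ then has volume at most $\sqrt d\,\omega_t$, so $\varrho\le\sqrt d\,b^{d-1}\omega_t$. For a log-concave density, project along the line and use (F1) to get $\varrho\le(2^8\sqrt{2\pi e}\,t)^{d-1}$. Both bounds are exponentially small under the stated conditions. ∎

### 2. Hardness for all efficient learners

*Proof of Theorem 2.* Suppose the learner uses $N$ examples with $M$ label levels. Given samples $(x,s)$ as in (F3), label each $x$ by the rounding of $\cos2\pi s$.

The rounded cosine has $O(M)$ jumps per period, and $w\cdot x\bmod1$ has density at most $2$. In the planted case, the noise therefore changes a given label with probability $O(M\varsigma)$. Take $\varsigma=c/(NM)$ with $c$ small. Then the learner outputs $h$ with $\mathcal L(h)\le1/4$ with probability at least $1/2$.

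Since $\mathbb Ef^2\ge1/2$, such an $h$ has $\mathbb E[hf]\ge1/8$. Hence $\mathbb E[h(x)\cos2\pi s]\ge1/8-O(\varsigma)$. For uniform $s$, this expectation is zero for every $h$. Estimating it on fresh samples distinguishes the two cases, and (F3) applies. ∎

## Appendix D: Fourier-concentrated distributions

**Theorem D.1 (Guarantee).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$ and let $f$ be as in (1). Let $p$ satisfy (2) with $r_0\le\Delta/10$ and $K=r_0R\ge1$. Put*

$$P=(2mV/\varepsilon)^C,\qquad\eta=1/(PK\sqrt d),$$

*and suppose $\operatorname{tail}(\Delta/10)\le\eta$. Given these numerical parameters and QSQ access to a $10\eta$-accurate state with $M$ labels, an algorithm outputs $h$ with $\mathcal L(h)\le\varepsilon$ with probability at least $1-\delta$. It makes*

$$N=O\big((md\log(dPR_w/r_0)+P)\log(1/\delta)\big)$$

*queries of tolerance $\eta/M$ and runs in time $\operatorname{poly}(N,1/\eta)$. For the degree-$D$ neurons of [1], with $V=4D$, one may replace $P$ by $(2D)^C$ in the formula for $N$.*

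By Lemma B.2, the standard state with $M=\lceil2/\eta\rceil$ qualifies. Throughout this appendix, $\tau'=23\eta$.

### 1. Reading the spectrum

**Lemma D.2.** *For any $b:\mathbb R^d\to[-1,1]$, one QSQ estimates any one of $\int b\,d\mu$, $\mathbb E_p[b]$ and $\mathbb E_p[bf]$ to within $\tau'$.*

*Proof.* Put $|\mathsf y\rangle=\sum_{y\in\mathcal Y}y|y\rangle$ and

$$O_b=J^\dagger\mathcal F^\dagger b\,\mathcal FJ\otimes\frac{|\mathsf y\rangle\langle\mathsf y|}M,\tag{4}$$

where $b$ acts by multiplication. Then $\|O_b\|\le1$ and $M\langle\psi|O_b|\psi\rangle=\int b\,|\mathcal F(\tilde f\tilde\varphi)|^2$. The functions $\tilde f\tilde\varphi$ and $f\varphi_0$ have norm at most $1$ and are within $11\eta$ of each other. So this integral is within $22\eta$ of $\int b\,d\mu$. The tolerance adds $\eta$.

For the other two quantities, use the diagonal observable with entries $\bar b_z$ or $\bar b_zy$, where $\bar b_z$ is the mean of $b$ on $I_z$. Its expectation is $\langle\tilde\varphi,b\tilde\varphi\rangle$ or $\langle\tilde\varphi,b\tilde f\tilde\varphi\rangle$, which is within $20\eta$ of the target. ∎

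These observables can be measured efficiently when $b$ is efficiently computable. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, a vector $c$ in the input register has

$$|\widehat{Jc}(\xi)|^2=a^d\Big|\sum_zc_z\,\mathrm e(-az\cdot\xi)\Big|^2\prod_j\operatorname{sinc}^2(a\xi_j).$$

To sample this density, draw $\vartheta$ uniformly from $[0,1)^d$, apply the phase $\mathrm e(-z\cdot\vartheta/q)$, and measure $k$ in the Fourier basis of $\mathbb Z_q^d$. Put $s=(k+\vartheta)/q$. Draw independent integers $n_j$ with probabilities $\operatorname{sinc}^2(s_j+n_j)$, and return $\xi=(s+n)/a$. Theorem D.1 therefore also gives a polynomial-time learner from copies of $|\psi\rangle$.

### 2. Learning the linear functions

Fix $\gamma\in(0,1/4]$. Call a frequency $\nu$ *heavy* if $|a_\nu|^2\ge\gamma$. There are at most $1/\gamma$ heavy frequencies.

**Lemma D.3 (Hashing).** *There are an explicit $\beta\in[\gamma^{O(1)},\gamma]$ and a random family of $\gamma^{-O(1)}$ subsets of $\mathbb R^d$, called buckets, such that with probability at least $0.9$:*

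1. *for every heavy $\nu$, some bucket $S$ has $\mu(S\cap B_\nu)\ge\beta$;*
2. *every subset $S'$ of a bucket with $\mu(S')\ge\beta/2$ has $\mu(S'\cap B_\nu)\ge0.9\,\mu(S')$ for some frequency $\nu$.*

*Proof.* A random bit of $\xi$ is $\lfloor u\cdot\xi/(8r)+\vartheta\rfloor\bmod2$, with $u\sim N(0,I_d)$ and $\vartheta$ uniform in $[0,1)$. Two points at distance $8rs$ receive different bits with probability $\mathbb E\operatorname{dist}(sZ,2\mathbb Z)$, where $Z\sim N(0,1)$.

For $s\le1/8$, this probability is at most $\mathbb E|Z|/8\le0.1$. For $s\ge1$, the expansion

$$\operatorname{dist}(t,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{n\ge1\text{ odd}}\frac{\cos\pi nt}{n^2}$$

shows that it is at least $(1-e^{-\pi^2/2})/2\ge0.49$.

A hash consists of $\ell$ independent bits, and its $2^\ell$ level sets are its buckets. Take $T=\lceil2\cdot0.9^{-\ell}\ln(20/\gamma)\rceil$ independent hashes, and put $\beta=0.9^\ell\gamma/4$.

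For heavy $\nu$, let $X\in[0,1]$ be the fraction of $\mu(B_\nu)$ that a given hash places in the bucket of $\nu$. Then $\mathbb EX\ge0.9^\ell$, so $X\ge0.9^\ell/2$ with probability at least $0.9^\ell/2$. Also $\mu(B_\nu)\ge\gamma(1-\eta^2)\ge\gamma/2$. A union bound over heavy frequencies shows that item 1 fails with probability at most $1/20$.

For a given hash, let $Y$ be the $\mu\times\mu$ mass of the pairs that share a bucket but lie in different balls $B_\nu$. Such points are at least $8r$ apart, so $\mathbb EY\le0.51^\ell$. The probability that some hash has $Y>\beta^2/40$ is at most

$$40\,T\,0.51^\ell/\beta^2\le1920\,\gamma^{-2}\ln(20/\gamma)\,0.7^\ell.$$

Choose $\ell=O(\log(1/\gamma))$ to make this at most $1/20$. Outside that event, any $S'$ as in item 2 satisfies

$$\mu(S')\max_\nu\mu(S'\cap B_\nu)\ge\sum_\nu\mu(S'\cap B_\nu)^2\ge\mu(S')^2-\beta^2/40\ge0.9\,\mu(S')^2.\qquad∎$$

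Set

$$H=\lceil V/\sqrt\beta\rceil,\qquad\theta=54\,\tau'r_0\sqrt d/\beta,$$

and assume

$$\tau'\le\beta/(108H\sqrt d).\tag{5}$$

In particular $H\theta\le r$.

**Lemma D.4 (Locating a frequency).** *Let $S'$ be a known set with $s:=\mu(S')\ge\beta/2$ and $\mu(S'\cap B_\nu)\ge0.9s$, where $\nu=kw_i$. Then $|k|\le H$, and $O(d\log(dHR_w/r_0))$ queries find $\hat\nu$ with $|\hat\nu-\nu|\le\theta$.*

*Proof.* We have $|a_\nu|^2\ge\mu(B_\nu)\ge0.45\beta$, so (3) gives $|k|\le H$. Let $\sigma$ be the restriction of $\mu$ to $S'$, and let $\hat s$ be an estimate of $s$ from Lemma D.2.

*Coarse step.* For each coordinate $j$, we maintain an interval $[l_j,u_j]$ with

$$\sigma(\xi_j\le l_j)\le0.6s,\qquad\sigma(\xi_j\le u_j)\ge0.4s.$$

The interval with endpoints $\pm(H+1)R_w$ qualifies. Query $\sigma(\xi_j\le t)$ at the midpoint $t$. Set $l_j=t$ if the answer is at most $\hat s/2$, and set $u_j=t$ otherwise. The invariant persists because $1.5\tau'\le0.1s$. Stop when $u_j-l_j\le r/\sqrt d$.

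Put $d_j=\operatorname{dist}(\nu_j,[l_j,u_j])$. Each of the sets $\{\xi_j>l_j\}$ and $\{\xi_j\le u_j\}$ has $\sigma$-mass at least $0.3s$ inside $B_\nu$. On one of them, $|\xi_j-\nu_j|\ge d_j$. Therefore

$$0.3s\sum_jd_j^2\le\int_{B_\nu}|\xi-\nu|^2d\sigma\le sr^2.$$

The point $c=(l_j)_j$ thus has $|c-\nu|\le r/\sqrt{0.3}+r<3r$. So $B(c,4r)$ contains $B_\nu$ and meets no other $B_{\nu'}$.

*Fine step.* Since $\varphi_0$ is real, $\mu_0$ is symmetric, and $\Phi(h)=\int\mathrm e(h\cdot\xi)\,d\mu_0$ is real. For $|h|\le1/(6r_0)$, condition (2) gives

$$\Phi(h)\ge\tfrac34\cos\tfrac\pi3-\tfrac14=\tfrac18.$$

Suppose we know a number $y$ with $|y-\nu_j|\le E$, where $E\ge r_0$. Put $t=1/(6E)$, and let $\mathbf e_j$ be the $j$th unit vector. By Lemma B.1,

$$Z:=\int_{B(c,4r)}\mathrm e(t(\xi_j-y))\,d\mu=|a_\nu|^2\,\Phi(t\mathbf e_j)\,\mathrm e(t(\nu_j-y)).$$

Hence $|Z|\ge\beta/18$ and $\arg Z=2\pi t(\nu_j-y)\in[-\pi/3,\pi/3]$.

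Two queries give $\hat Z$ with $|\hat Z-Z|\le2\tau'$. The arguments of $\hat Z$ and $Z$ differ by at most $\arcsin(36\tau'/\beta)\le18\pi\tau'/\beta$. The updated estimate $y+\arg\hat Z/(2\pi t)$ therefore has error at most $54\tau'E/\beta\le E/2$.

Start from $y=c_j$ and $E=3r$, and replace $E$ by $\max(E/2,r_0)$ after each update. After $O(\log(2r/r_0))$ updates, the last with $E=r_0$, the error is at most $\theta/\sqrt d$. Do this for every $j$. ∎

**Proposition D.5 (Linear function guarantee).** *Under (5), $O(md\log(dHR_w/r_0))+m\gamma^{-O(1)}$ queries produce a set $\Omega\ni0$ of at most $1+2mH^2$ vectors with the following property, with probability at least $0.9$. If neuron $i$ has a nonzero heavy frequency, then every $kw_i$ with $|k|\le H$ is within $H\theta$ of $\Omega$.*

*Proof.* Draw the buckets and set $\Omega=\{0\}$. Repeat the following at most $m$ times.

1. Let $U=\bigcup_{\omega\in\Omega}B(\omega,2r)$. Estimate $\mu(S\setminus U)$ for every bucket $S$.
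2. If no estimate reaches $3\beta/4$, stop.
3. Otherwise apply Lemma D.4 to one such set $S\setminus U$, obtaining $\hat\nu$.
4. Add to $\Omega$ all vectors $(k/k')\hat\nu$ with $1\le|k|\le H$ and $1\le k'\le H$.

Assume the conclusions of Lemma D.3. Say that neuron $i$ is *found* when step 3 returns $\hat\nu$ within $\theta$ of some $k_0w_i$ with $1\le|k_0|\le H$.

In that case, step 4 adds a point within $H\theta\le r$ of each $kw_i$ with $1\le|k|\le H$. So $U$ covers all the balls $B_{kw_i}$ with $|k|\le H$ from then on. Every added point is within $r$ of the line $\mathbb Rw_i$. By (1), the enlarged $U$ still misses the balls of all nonzero frequencies of neurons not yet found.

A set selected in step 3 has mass at least $\beta/2$. By item 2 of Lemma D.3, it meets the hypothesis of Lemma D.4 for some $\nu$. Since $B_\nu\not\subset U$, this $\nu$ is nonzero. Its index is at most $H$, so it belongs to a neuron not yet found. Each round therefore finds a new neuron.

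If a neuron with a nonzero heavy frequency has not been found, item 1 supplies a bucket with $\mu(S\setminus U)\ge\beta$. So the algorithm does not stop before all such neurons are found. ∎

### 3. Learning the outer functions

**Lemma D.6 (Regression).** *Let $u_1,\dots,u_n$ be known functions bounded by $1$, let $\mathcal E$ be a known set, and let $A\ge1$. With $O(n^2)$ queries and polynomial time, one can minimize $\mathbb E_p[1_{\mathcal E}(\sum_jc_ju_j-f)^2]$ over $\|c\|_1\le A$ to within $9nA^2\tau'$.*

*Proof.* Up to a constant, the objective is $c^\top Gc-2b\cdot c$, where $G_{jk}=\mathbb E[1_{\mathcal E}u_ju_k]$ and $b_j=\mathbb E[1_{\mathcal E}u_jf]$. Estimate these entries by Lemma D.2, keeping the matrix symmetric. Adding $n\tau'I$ makes the estimated matrix positive semidefinite. The resulting convex quadratic is within $(n+3)A^2\tau'$ of the true one on the feasible set. Minimize it to within $A^2\tau'$. ∎

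*Proof of Theorem D.1.* Take $\gamma=(\varepsilon/(100mV))^2$ and $A=2(1+\gamma^{-1/2})$. Then $1/\beta$, $H$, $A$ and $|\Omega|$ are bounded by fixed powers of $2mV/\varepsilon$. For large $C$, (5) holds. Run Proposition D.5.

Let $f_\gamma$ be the sum of $a_\nu\mathrm e(\nu\cdot x)$ over $\nu=0$ and the heavy frequencies. Since $\sum|a_\nu|^2\le1$, it is a real combination of sines and cosines with coefficient $\ell_1$-norm at most $A$. By Lemma B.1 and (3),

$$\|(f-f_\gamma)\varphi_0\|^2\le2m\int_0^\infty\min\Big(\gamma,\frac{V^2}{4\pi^2t^2}\Big)dt\le mV\sqrt\gamma=\frac\varepsilon{100}.$$

Hence $\|(f-f_\gamma)\varphi\|\le\sqrt\varepsilon/10+(1+A)\eta$.

By (3), heavy frequencies have index at most $H$. So each frequency of $f_\gamma$ is within $H\theta$ of a point of $\Omega$. Moving the frequencies to these points changes $f_\gamma$ on $\mathcal E=\{|x|\le R\}$ by at most

$$2\pi AH\theta R=O(AH\eta K\sqrt d/\beta)=O(AH/(\beta P)).$$

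For large $C$, both this quantity and $(1+A)\eta$ are at most $\sqrt\varepsilon/10$.

Apply Lemma D.6 to the features $\cos(2\pi\omega\cdot x)$ and $\sin(2\pi\omega\cdot x)$, $\omega\in\Omega$. We have exhibited a feasible point with objective at most $0.09\varepsilon$. For large $C$, the solution has objective at most $\varepsilon/4$. Clip it to $[-1,1]$. By (2), the complement of $\mathcal E$ contributes at most $\varepsilon/4$. The loss is thus at most $\varepsilon/2$ with probability at least $0.9$.

Repeat $O(\log(1/\delta))$ times with fresh buckets, and return the hypothesis with the smallest estimate of $\mathbb E[h^2]-2\mathbb E[hf]$. This selection costs at most $6\tau'\le\varepsilon/2$ in loss. The query count follows from Proposition D.5 and Lemma D.6.

For the neurons of [1], the $D$ cosine coefficients have $\ell_1$-norm $1$. So some nonzero frequency is heavy for $\gamma=1/(4D^2)$. With this choice, $D\le H\le(2D)^{O(1)}$, and $\Omega$ approximates every frequency of $f$. The same argument applies with $f$ in place of $f_\gamma$ and $A=1$. ∎

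## Appendix E: Natural distributions

### 1. Verifying the assumptions

Call $p$ *$\kappa$-regular* if $\|p(\cdot+h)-p\|_1\le\kappa|h|$ for all $h$.

**Proposition E.1.** *A $\kappa$-regular density satisfies $\|\varphi(\cdot+h)-\varphi\|^2\le\kappa|h|$ and $\operatorname{tail}(r)^2\le\kappa\sqrt d/r$ for all $r>0$. A product of densities of total variation at most $b$ is $b\sqrt d$-regular. An isotropic log-concave density is $180d$-regular.*

*Proof.* The first bound follows from $(\sqrt u-\sqrt v)^2\le|u-v|$. Averaging it over $h\sim N(0,r^{-2}I_d)$ gives

$$\int2\big(1-e^{-2\pi^2|\xi|^2/r^2}\big)|\hat\varphi(\xi)|^2d\xi\le\kappa\sqrt d/r,$$

which implies the tail bound. For products, shift one coordinate at a time.

For log-concave $p$, put $t=9|h|$. We may assume $t<1/(10d)$, since otherwise the claim is trivial. By (F1), $p(h/t)\ge2^{-5d}\sup p$. Log-concavity then gives $p((1-t)x+h)\ge2^{-5dt}p(x)$. So the density $p_h(x)=(1-t)^dp((1-t)x+h)$ is at least $(1-5dt)p(x)$, and $\|p_h-p\|_1\le10dt$. The same holds for $p_0(x)=(1-t)^dp((1-t)x)$. Therefore

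$$\|p(\cdot+h)-p\|_1=\|p_h-p_0\|_1\le20dt.\qquad∎$$

For a $\kappa$-regular density, Theorem D.1 thus applies with $r_0=4\kappa\sqrt d$ whenever $\Delta\ge10\kappa\sqrt d/\eta^2$. This includes the flat distributions of [1]. On a box of side $2s$ their marginals have variation $O(1/s)$, so $K=O(d^{3/2})$.

*Proof of Corollary 1.* For the standard Gaussian, $|\hat\varphi|^2$ is the density of $N(0,I_d/(16\pi^2))$. Since $4\pi>10$, we have $\operatorname{tail}(\sqrt d/10)=2^{-\Omega(d)}$. Take $r_0=\sqrt d/10$ and $R=4\sqrt{d/\varepsilon}$. Theorem D.1 applies for large $d$ when $V/\varepsilon\le\operatorname{poly}(d)$.

For isotropic log-concave densities, use the same $R$ and Proposition E.1. Fixed stable and generalized logistic densities are bounded and unimodal, so they have bounded variation. Their tails decay at least polynomially, so $R=(d/\varepsilon)^{O(1)}$. In each case $K$ is polynomial, and Theorem C.1 gives the lower bound. ∎

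### 2. Arbitrary weights under log-concave inputs

**Theorem E.2.** *Let $p$ be isotropic log-concave, and let $g:\mathbb R\to[-1,1]$ be $L$-Lipschitz with period $1$, where $L\ge1$. Let $|w|\le R_w$ with $R_w\geq2$, and let $\zeta=(\varepsilon/(2dL))^{C'}$ for a large constant $C'$. From any $\zeta$-accurate state, $g(w\cdot x)$ can be learned to loss $\varepsilon$ with probability $0.9$ using $\operatorname{poly}(d,L,1/\varepsilon,\log R_w)$ QSQs of tolerance $\zeta/M$.*

*Proof.* Theorem D.1 reaches loss $\varepsilon/2$ when $|w|\ge\Delta$, for some $\Delta=\operatorname{poly}(d,L,1/\varepsilon)$. We give a second procedure for $|w|<\Delta$, run both, and keep the hypothesis with the smaller estimated loss. The second procedure estimates a smoothed gradient outer product, as is done with membership queries in [24].

Write $f(x)=G(u\cdot x)$, where $|u|=1$ and $G$ is $\Lambda$-Lipschitz with $\Lambda=L\Delta$. Define

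$$W(h)=\int\varphi(x)\varphi(x+h)\,(f(x+h)-f(x))^2dx.$$

In (4), take $b(\xi)=\cos(2\pi h\cdot\xi)$, and replace the label operator by $\sum_{y,y'}(y-y')^2|y\rangle\langle y'|/(4M)$, which has norm at most $1$. Then $4M$ times the expectation equals $W(h)$ computed with $\tilde f$ and $\tilde\varphi$. Accuracy implies $\|(\tilde f-f)\varphi\|\le2\zeta$, and hence $\|\tilde f^2\tilde\varphi-f^2\varphi\|\le5\zeta$. Expanding the square shows that the query gives $W(h)$ to within $O(\zeta)$.

For independent $Z,Z'\sim N(0,I_d)$ and $s>0$, put

$$\Sigma=-\frac1{2s^2}\,\mathbb E\big[ZZ'^\top W(sZ-sZ')\big].$$

By linearity and $\mathbb E|Z_jZ'_k|\le1$, one query gives an entry of $\Sigma$ to within $O(\zeta/s^2)$.

After a translation, $W(sZ-sZ')$ is the integral of $(f(x+sZ)-f(x+sZ'))^2$ against the weight $\varphi(x+sZ)\varphi(x+sZ')$. The integrand is at most $\Lambda^2s^2(u\cdot(Z-Z'))^2$. By Proposition E.1, the weight is within $\sqrt{180ds|Z|}+\sqrt{180ds|Z'|}$ of $p$ in $L^1$. Replacing the weight by $p$ therefore changes each entry of $\Sigma$ by $O(\Lambda^2d\sqrt s)$.

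After this replacement, only the cross term of the square survives the expectation. Gaussian integration by parts turns the matrix into $\lambda uu^\top$, where

$$\lambda=\mathbb E\,G_s'(u\cdot x)^2,\qquad G_s(t)=\mathbb E\,G(t+sZ_1).$$

Suppose $\operatorname{Var}f\ge\varepsilon/4$, and take $\Lambda s\le\sqrt\varepsilon/4$. Since $|G_s-G|\le\Lambda s$, (F2) gives $\lambda\ge\varepsilon/192$. Choose $s$, and then $\zeta$, inverse-polynomially small. By the Davis–Kahan theorem, the top eigenvector $\hat u$ of the estimated matrix then satisfies $\Lambda|\hat u\pm u|\le\sqrt\varepsilon/10$ for one choice of sign.

By isotropy, $f$ is within $\sqrt\varepsilon/10$ in $L^2(p)$ of a $\Lambda$-Lipschitz function of $\hat u\cdot x$. Cut $\mathcal E=\{|\hat u\cdot x|\le4/\sqrt\varepsilon\}$ into $n=O(\Lambda/\varepsilon)$ slabs of width at most $\sqrt\varepsilon/(10\Lambda)$. Apply Lemma D.6 to their indicators, with $A=n$ and query error $O(\zeta)$. Some feasible point has objective at most $\varepsilon/4$. If instead $\operatorname{Var}f<\varepsilon/4$, a constant function achieves this for any $\hat u$.

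Since $p(\mathcal E^c)\le\varepsilon/16$, the clipped solution has loss at most $3\varepsilon/4$. The final selection adds $O(\zeta)$. ∎

## Appendix F: Quantum lower bounds

Let $\operatorname{sq}(t)=\operatorname{sign}\cos2\pi t$, with values $\pm1$ and $V=4$. Below, $d$ is large, $\tau\in(0,1)$ is the tolerance, and learners must succeed with probability $2/3$. In parts (b) and (c), the state is the standard one on any sufficiently fine grid covering $[-1,3]^d$.

**Theorem F.1.**

*(a) Let $p=N(0,I_d)$, $V=4$, $\Delta=\sqrt d$, $R_w\ge4\Delta$ and $m\le2^{d/2}$. Learning (1) to loss $1/(10m^2)$ needs $\Omega(md\log(R_w/\Delta)/\log(4/\tau))$ QSQs.*

*(b) For every $\tau$ there is a known density with $K=O(d^2/\tau^2)$ such that, for every $w_0\in\mathbb R^d$, learning $\operatorname{sq}(w\cdot x)$ with $w\in w_0+[0,1]^d$ to loss $1/2$ needs $\Omega(\tau^22^{d/3})$ QSQs.*

*(c) There are densities $p_w$, $w\in[0,1]^d$, with $K=O(d^2)$, such that learning $\operatorname{sq}(w\cdot x)$ to loss $1/2$ under the unknown $p_w$ needs $\Omega(\tau^22^{d/3})$ QSQs for every $\tau$.*

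In (b), taking $|w_0|$ large makes $\operatorname{tail}(\Delta/10)$ as small as desired.

*Proof of (a).* The points of the sphere of radius $R_w$ within distance $\Delta$ of a given line through the origin form a fraction at most $(\Delta/R_w)^{d-1}$ of the sphere. A greedy choice therefore gives $n\ge(R_w/\Delta)^{d-1}$ vectors separated as in (1).

For each $m$-subset of these vectors, take $f=\frac1m\sum_i\cos(2\pi w_i\cdot x)$. Each cosine has squared norm at least $1/2$, and distinct ones have inner product at most $e^{-2\pi^2d}$. So distinct targets have squared distance at least $1/(2m^2)$, and a hypothesis succeeds for at most one of them.

An oracle that rounds to multiples of $\tau$ has at most $4/\tau$ possible answers. A learner making $Q$ queries thus needs $(4/\tau)^Q\ge\frac23\binom nm\ge\frac23(n/m)^m$. ∎

For (b) and (c) we use the variance method for QSQs [25], through the following bound.

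**Lemma F.2.** *Let $t_1,\dots,t_n$ be four-wise independent. Let $|\Psi\rangle=n^{-1/2}\sum_c|\Psi_c(t_c)\rangle$, where $\Psi_c(\cdot)$ takes unit-vector values in the $c$th of $n$ orthogonal subspaces. Then $\operatorname{Var}\langle\Psi|O|\Psi\rangle\le32/n$ for every Hermitian $O$ with $\|O\|\le1$.*

*Proof.* The quantity $\langle\Psi|O|\Psi\rangle$ is a sum of functions of at most two variables. Its variance is therefore the same as under full independence. Let $\Pi_c$ project onto subspace $c$. Resampling $t_c$ moves $\Psi$ by a vector of norm at most $2/\sqrt n$ in that subspace. So the quantity changes by at most $4\|\Pi_cO\Psi\|/\sqrt n+4/n$. The squares of these bounds sum to at most $64/n$, and the Efron–Stein inequality finishes the proof. ∎

*Proof of (b) and (c).* Choose vectors $c\in\{0,1\}^d$ greedily, each avoiding all sums modulo $2$ of at most three earlier ones. This gives $n\ge2^{d/3}$ vectors, any four of which are linearly independent over $\mathbb F_2$, and hence over $\mathbb Q$. For $w$ uniform in $w_0+[0,1]^d$, the phases $t_c=w\cdot c\bmod1$ are then uniform and four-wise independent.

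Let $\phi_c$ be the unit-norm product of $d$ rescaled copies of a fixed smooth nonnegative bump, supported in the cube of side $\rho<1/4$ centered at $c$. A normalized sum of disjoint bumps has $\|\nabla\varphi\|^2=O(d/\rho^2)$. If its support lies in $[-1,3]^d$, then (2) holds with $r_0=O(\sqrt d/\rho)$ and $R=3\sqrt d$. So $K=O(d/\rho)$. Take the grid side to be at most $\rho$.

For (b), let $\varphi=n^{-1/2}\sum_c\phi_c$ with $\rho=\tau^2/(1280d)$. For $\|x-c\|_\infty\le\rho$, define

$$f'(x)=\operatorname{sq}(t_c+w_0\cdot(x-c)).$$

The arguments of $f$ and $f'$ differ by at most $d\rho$. So $\Pr_w[f(x)\ne f'(x)]\le4d\rho$ for each such $x$. The state $\Psi$ labeled by $f'$ has the form in Lemma F.2, and the true state $\psi$ satisfies $\mathbb E\|\psi-\Psi\|^2\le8d\rho$. Hence $\|\psi-\Psi\|\le\tau/4$ with probability at least $0.9$.

Fix the learner's coins, and answer each query $O$ by $\mathbb E_w\langle\Psi|O|\Psi\rangle$ whenever this is valid. By Lemma F.2, all $Q$ such answers are valid except with probability $0.1+128Q/(n\tau^2)$. They determine a hypothesis $h$ independent of $w$.

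The loss of $h$ against $f'$ is an average of $n$ pairwise independent variables in $[0,4]$, each with mean at least $1$. It exceeds $3/4$ except with probability $64/n$. It differs from $\mathcal L(h)$ by at most $16d\rho\le1/80$ in expectation, and so by less than $1/4$ except with probability $1/20$. The success probability is at most $0.15+(64+128Q/\tau^2)/n$, which proves (b).

For (c), take $w_0=0$ and $\rho=1/(32d)$. Place bump $c$ at the point $c$ if $t_c$ is at least $1/16$ from the jumps $\pm1/4$ of $\operatorname{sq}$. Otherwise place it at $2c$, where the phase $2t_c$ is within $1/8$ of $1/2$. All the points $c$ and $2c$ are distinct. Since $d\rho=1/32$, the label is constant on each bump and on the centers of the grid cubes meeting it. The true state therefore has exactly the form in Lemma F.2.

With probability $3/4$, bump $c$ lies at $c$, and its label is then a uniform sign. So each bump contributes expected loss at least $3/4$ to any fixed $h$. The same argument bounds the success probability by $(64+32Q/\tau^2)/n$. ∎
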